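\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Pj}{\mathsf P}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ETP}{\mathrm{ETP}}

\begin{document}
\title{The EM Algorithm Is Rate Optimal from Every Interior Start
in Multiple Testing with Auxiliary Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior ranking of hypotheses can be exploited through a two-group mixture
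with monotone null probabilities and a decreasing alternative density. Cao,
Chen and Zhang fit this model by an EM algorithm and prove a Hellinger rate
of $m^{-1/3}$ for $m$ hypotheses. Their theorem assumes an inequality between
the fitted and the true likelihood. The likelihood is not concave, and the
output of the algorithm is not known to satisfy this inequality. We remove
the assumption. The algorithm converges from every interior starting point.
If the proportion of signals is bounded away from zero, then with probability
tending to one all of its limits attain a rate that is explicit for every
non-uniform decreasing alternative. The rate is minimax optimal over classes
defined by a moment of the logarithm of the $p$-value, and it equals
$m^{-1/3}$ over such a class exactly when the order of the moment exceeds two.
We also give a computable stopping rule with an exponential error bound.
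After calibration, the step-up procedure based on any EM limit controls the
false discovery rate asymptotically, and it has the power of the oracle when
the model is identifiable.
\end{abstract}

\noindent\textbf{Keywords:} EM algorithm, False discovery rate, Isotonic
regression, Local false discovery rate, Minimax rate, Nonconvex optimization.

\section{Introduction}

The false discovery rate (FDR) of Benjamini and Hochberg \cite{bh} is the
usual error criterion when many hypotheses are tested together. Power can be
gained by estimating the proportion of nulls \cite{storey}, and more can be
gained by estimating the alternative distribution as well. In the two-group
model the relevant quantity is the local false discovery rate (Lfdr)
\cite{efron}, and a step-up rule based on it is optimal \cite{sc}.

Auxiliary information has been brought into this picture in two ways. One
line of work protects the FDR by weighting, masking or conformal calibration
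\cite{ih,lf,lb,zs}. Its guarantees hold in finite samples, and its power
depends on how well a working model is fitted. A second line estimates a
covariate-dependent Lfdr and thresholds it directly \cite{ccz,deb,lt,scott}.
There, both validity and power depend on the fit. The fit is often computed
by an EM algorithm \cite{dlr} for a likelihood that is not concave.

The work closest to ours is that of Cao, Chen and Zhang \cite{ccz}. They take
the null probabilities to be nondecreasing along a ranked list and the
alternative density $f_1$ to be nonincreasing. Their Theorem 3 (in the arXiv
numbering) gives the rate $m^{-1/3}$ in average Hellinger distance, and they
use it to verify the consistency condition in their theorems on FDR and power.
It assumes that the null probabilities stay away from $0$ and $1$, that
$\int f_1^{1+a}<\infty$ for some $a>0$, and that
\begin{equation}\label{basic}
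\sum_{i=1}^m\log\frac{2q_i(x_i)}{q_i(x_i)+p_i(x_i)}\ge 0,
\end{equation}
where $p_i$ and $q_i$ are the true and fitted densities of the $p$-value
$x_i$. A global maximizer of the likelihood satisfies \eqref{basic}. For the
output of EM the inequality cannot be checked, since it involves the truth.
Deb, Saha, Guntuboyina and Sen \cite{deb}, who also use isotonic M-steps, meet
the same obstacle. Their risk bound for Gaussian mixture alternatives requires
a fit whose likelihood is at least that of the truth, and they support this
property of their algorithms by simulation \cite[Remark 3.2]{deb}.

This paper proves the rate for the estimator that the algorithm of \cite{ccz}
computes. There are three contributions. (i) The algorithm converges to a
stationary point from every interior start, and with probability tending to
one every nontrivial stationary point attains the rate (Theorems
\ref{thm:em} and \ref{thm:main}). An approximate stationary point pays only
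for its first-order optimality gap, which can be computed (Theorem
\ref{thm:gap}). (ii) The integrability condition is removed, and the bounds
on the individual null probabilities are replaced by a bound on their average.
The resulting rate is minimax optimal under logarithmic moment conditions of
every order (Proposition \ref{prop:minimax}). (iii) We deduce FDR control and
oracle power for the computed procedure, with no assumption that the
estimates are consistent (Corollary \ref{cor:test}).

Classical theory for EM concerns the stationarity of limit points \cite{wu},
and general statistical guarantees are local \cite{bwy}. Global results are
available for particular parametric mixtures; see, e.g.,
\cite{dtz,kwon,qzc,xhm}. We know of none for the present model. Here both
factors are nonparametric, and the limits always lie on the boundary of the
parameter space. Bad stationary points do exist, with probability at least
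$1/m$. The main new tools are a weighted likelihood inequality that holds at
every stationary point (Lemma \ref{lem:weight}), and an argument that excludes
stationary points with a bounded number of fitted signals (Lemma
\ref{lem:small}).

Several other ideas are borrowed. Hellinger bounds from first-order conditions
are familiar for convex models \cite{pat,vdg}, and inequality \eqref{split}
below is in the spirit of $\rho$-estimation \cite{bb}. Geometric partitions
for decreasing densities go back to \cite{birge}. The optimality gap is that
of \cite{fw,lindsay}. The convergence of the iterates follows the
\L ojasiewicz method \cite{ama,abs}. This method is used in square-root
coordinates in \cite{sh} for an entropic iteration, and \cite{cs} treats
iterate convergence for Bregman gradient methods. We adapt it to isotonic
M-steps and show that the fitted signal cannot vanish in the limit.

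Section \ref{sec:test} bounds the FDR and the loss of power in terms of the
accuracy of a fit. Section \ref{sec:est} contains the main results on the EM
algorithm. Section \ref{sec:comp} treats minimax optimality and computing
time, and Section \ref{sec:sum} lists what remains open. The longer proofs
are in the Appendix.

\section{Covariate-adjusted testing from a fitted mixture}\label{sec:test}

\subsection{The model and the oracle rule}

Let $\cM=\{u:1\ge u_1\ge\dots\ge u_m\ge0\}$, and let $\cH$ be the class of all
nonincreasing, left-continuous densities on $(0,1]$. Every $f\in\cH$ satisfies
$f(x)\le1/x$. Let $\theta_i=1$ if the $i$th hypothesis is non-null and
$\theta_i=0$ otherwise. Throughout, the pairs $(\theta_i,x_i)$ are independent
and $\PP(\theta_i=1)=v_i=1-\pi_{0i}$ with $v\in\cM$. The $p$-value $x_i$ is
uniform given $\theta_i=0$. Given $\theta_i=1$ it has density $f_1\in\cH$ and
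distribution function $F_1$. Its marginal density and its Lfdr are
\[
p_i=1-v_i+v_if_1,\qquad L_i=\pi_{0i}/p_i(x_i).
\]

A rule that rejects hypothesis $i$ with probability
$\varphi_i(x_1,\dots,x_m)$ has expected number of true positives
$\ETP=\E\sum_i\varphi_i(1-L_i)$. Its marginal FDR is at most
$\alpha\in(0,1)$ if $\E\sum_i\varphi_i(L_i-\alpha)\le0$. Let $\ETP^*$ be the
supremum of $\ETP$ over all such rules, including those that use $(v,f_1)$.
This is the oracle benchmark of \cite{ccz,sc}.

We call a pair $(u,f)\in\cM\times\cH$ a \emph{fit}, and we associate with it
\[
q_i=1-u_i+u_if,\qquad U=\sum_iu_i,\qquad h_i=H^2(p_i,q_i),\qquad
H_m^2=\frac1m\sum_ih_i,
\]
where $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Thus $U$ is the fitted number
of signals, and $H_m$ is the loss used in \cite{ccz}. To describe the rate, put
$I_j=(2^{-j},2^{1-j}]$ and $P_j=\int_{I_j}f_1$ for $j\ge1$, and define
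\begin{equation}\label{rate}
r_n=\sum_{j\ge1}\min\{nP_j,(nP_j)^{1/3}\},\qquad \varrho_m=(r_m/m)^{1/2}.
\end{equation}
The function $t\wedge t^{1/3}$ is subadditive. Hence, for every $J\ge1$,
\begin{equation}\label{rbounds}
n^{1/3}\le r_n\le Jn^{1/3}+nF_1(2^{-J}).
\end{equation}
In particular, $m^{-1/3}\le\varrho_m\to0$ for every $f_1\in\cH$. Section
\ref{sec:minimax} shows that $\varrho_m=O(m^{-1/3})$ under the integrability
condition of \cite{ccz}, and under much weaker ones.

\subsection{FDR control and power}

The marginal densities do not change if $u$ is multiplied, and $f-1$ divided,
by the same constant. We fix the scale with Storey's estimate \cite{storey},
which is a variant of the calibration suggested in \cite[Section 3.3]{ccz}.
For a fit with $U>0$ and all $q_i(x_i)>0$, let
\[
\hat V=\big(m-m^{1/3}\#\{i:x_i>1-m^{-1/3}\}\big)_+,\qquad
\breve\pi_i=(1-\hat Vu_i/U)_+,\qquad
\hat L_i=1\wedge\frac{\breve\pi_i}{q_i(x_i)}.
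\]
The \emph{step-up procedure} \cite{sc} rejects the hypotheses with the
$\hat k$ smallest values of $\hat L_i$, where $\hat k$ is the largest $k\ge0$
with $\sum_{j\le k}\hat L_{(j)}\le\alpha k$. We use two conditions.
\begin{enumerate}
\item[(A1)] For a fixed $\kappa\in(0,1]$ we have $m^{-1}\sum_iv_i\ge\kappa$ and
$\|f_1-1\|_1\ge\kappa$. Also $F_1\le\bar F$ for a fixed nondecreasing function
$\bar F$ with $\bar F(0+)=0$.
\item[(A2)] For a fixed $\eta_0>0$ we have
$m^{-1}\sum_i\PP\{p_i(1)/p_i(x_i)\le\alpha-\eta_0\}\ge\eta_0$.
\end{enumerate}
Every non-uniform $f_1\in\cH$ satisfies its part of (A1) for some $\kappa$ and
$\bar F$. The envelope $\bar F$ serves only to make constants uniform.
Condition (A2) ensures that a positive fraction of the hypotheses can be
rejected, and it plays the role of (C2) in \cite{ccz}. It follows from (A1) when
$f_1$ is fixed and unbounded. Put $\tau_m=m^{1/3}\int_{1-m^{-1/3}}^1f_1$, so that
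$\tau_m\le1$ and $\tau_m\downarrow f_1(1)$.

\begin{theorem}\label{thm:test}
Fix $f_1$ and assume (A1)--(A2). Let $(u,f)$ be any fit computed from the
$p$-values with $U>0$ and all $q_i(x_i)>0$, and put $e_m=\varrho_m+\E H_m$.
For a constant $C$ that depends neither on $m$ nor on the fit, the step-up
procedure satisfies
\[
\FDR\le\alpha+Ce_m,\qquad \ETP/\ETP^*\ge1-C(e_m+\tau_m).
\]
\end{theorem}

It remains to bound $H_m$ for a fit that can be computed.

\section{Estimating the unknowns by EM}\label{sec:est}

\subsection{Convergence of the algorithm}

The log-likelihood is $\ell(u,f)=\sum_i\log q_i(x_i)$. In our notation the
algorithm of \cite{ccz} reads as follows.

\begin{algo}\label{alg}
Given the current fit $(u,f)$, repeat these two steps.

\noindent\textbf{E-step:} Set $a_i=u_if(x_i)/q_i(x_i)$.

\noindent\textbf{M-step:} Set
$u^+=\arg\min_{u'\in\cM}\sum_i(a_i-u_i')^2$ and
$f^+=\arg\max_{g\in\cH}\sum_ia_i\log g(x_i)$.
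\end{algo}

A starting fit is \emph{interior} if $0<u_i<1$ and $f(x_i)>0$ for all $i$. It
may depend on the data. For a fit with $\ell>-\infty$, define the \emph{gap}
$\Gamma=\Gamma_1+\Gamma_2\ge0$ by
\begin{align*}
\Gamma_1&=\max_{u'\in\cM}\sum_i\frac{(u_i'-u_i)\{f(x_i)-1\}}{q_i(x_i)}
=\max_{0\le l\le m}\Big\{\sum_{i\le l}\frac{f(x_i)}{q_i(x_i)}
+\sum_{i>l}\frac1{q_i(x_i)}\Big\}-m,\\
\Gamma_2&=\max_{g\in\cH}\sum_i\frac{u_i\{g(x_i)-f(x_i)\}}{q_i(x_i)}
=\max_j\frac1{x_j}\sum_{i:x_i\le x_j}\frac{u_i}{q_i(x_i)}
-\sum_i\frac{u_if(x_i)}{q_i(x_i)}.
\end{align*}
The right-hand forms hold because members of $\cM$ are mixtures of the vectors
$(1,\dots,1,0,\dots,0)$, and members of $\cH$ are mixtures of uniform densities
on intervals $(0,t]$. They can be evaluated in $O(m)$ operations after sorting.
A fit is \emph{stationary} if $\Gamma=0$, and \emph{nontrivial} if $U>0$. Every
local maximizer of $\ell$ is stationary. A fixed point of Algorithm \ref{alg}
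on the boundary need not be.

\begin{theorem}\label{thm:em}
Suppose that $1,x_1,\dots,x_m$ are linearly independent over the rationals,
which holds almost surely. From every interior start, the iterates of
Algorithm \ref{alg} converge to a nontrivial stationary fit.
\end{theorem}

\subsection{Accuracy of stationary points}

In a convex model, stationarity would give
$\sum_i\{p_i(x_i)/q_i(x_i)-1\}\le0$. The present model is not convex, but a
weighted form of this inequality survives. To see why, interpolate linearly
between $f$ and $f_1$, and at the same time between $1/u_i$ and $1/v_i$. This
path stays in the model. Along it each $q_i$ moves on the straight segment
towards $p_i$, with initial speed $u_i/v_i$. The following lemma is a
quantitative version.

\begin{lemma}\label{lem:weight}
Let $(u,f)$ be a fit with gap $\Gamma$, and let $0<\delta\le1$. Let $(v',g)$ be
a fit with densities $p_i'$ and with $v_i'\ge\delta u_i$ for all $i$. Then
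\[
\sum_i\frac{\delta u_i}{v_i'}\Big\{\frac{p_i'(x_i)}{q_i(x_i)}-1\Big\}\le2\Gamma.
\]
If $v_i'=0$, then $p_i'=q_i=1$, and the $i$th term is read as zero.
\end{lemma}

\begin{proof}
Let $\chi(a,b)=a+\frac\delta2(a-a^2/b)$ on the convex cone
$\{0\le\delta a\le b\}$, with $\chi(0,0)=0$. Both partial derivatives are
nonnegative there, and $\chi(1,1)=1$. Hence $u_i'=\chi(u_i,v_i')$ defines a
member of $\cM$. Moreover,
\[
\frac{\delta u_i}{v_i'}(p_i'-q_i)=\delta u_i(g-f)+2(u_i'-u_i)(f-1).
\]
Evaluate at $x_i$, divide by $q_i(x_i)$ and sum. The result is at most
$\delta\Gamma_2+2\Gamma_1$.
\end{proof}

The weights depend on the data and may be very small. The next theorem shows
that this matters only when $U$ is small.

\begin{theorem}\label{thm:gap}
Let $z\ge1$. Each of the following holds with probability at least $1-e^{-z}$.
\begin{enumerate}
\item[(a)] For arbitrary $(v,f_1)\in\cM\times\cH$, every fit that satisfies
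\eqref{basic} has $mH_m^2\le M(r_m+z)$. Here $M$ is an absolute constant.
\item[(b)] Under (A1), every fit with $\ell>-\infty$ and $U\ge M(z+\Gamma)$ has
\[
mH_m^2\le M(r_m+z+\Gamma).
\]
Here $M$ depends only on $\kappa$ and $\bar F$.
\end{enumerate}
\end{theorem}

Part (a) with $z=m^{1/3}$ contains Theorem 3 of \cite{ccz}. Part (b) replaces
\eqref{basic} by a condition on the observable quantities $U$ and $\Gamma$.
Our main result removes even this condition.

\begin{theorem}\label{thm:main}
There is a constant $M$, depending only on $\kappa$ and $\bar F$, such that
\[
\PP\big(H_m\le M\varrho_m\text{ for every nontrivial stationary fit}\big)\to1
\]
uniformly over all $(v,f_1)$ that satisfy (A1). Consequently, with probability
tending to one, Algorithm \ref{alg} converges from all interior starts
simultaneously to fits with $H_m\le M\varrho_m$.
\end{theorem}

\begin{remark}\label{rem:bad}
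The probability that a bad nontrivial stationary fit exists is not
exponentially small. If $x_1$ is the smallest $p$-value, then
$u=(1,0,\dots,0)$ and $f=\I_{(0,x_1]}/x_1$ give $\Gamma=0$. This fit has
$q_i=1$ for $i\ge2$, so its loss is bounded away from zero under (A1). The
event has probability at least $1/m$, because $x_1$ is stochastically smallest.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem:small} shows that every nontrivial stationary fit
has $u_1=1$. A limit of Algorithm \ref{alg} therefore never belongs to the
class used in \cite[Section 3.3]{ccz}, in which the null probabilities are
bounded away from zero.
\end{remark}

For a natural starting point we recover the exponential bound of \cite{ccz},
now for a fit reached in finitely many steps. Call $u\equiv1/2$, $f\equiv1$ the
\emph{flat start}. Let $\ell_1$ be the log-likelihood after one iteration from
it.

\begin{corollary}\label{cor:flat}
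Fix $f_1$ with $\int f_1^{1+a}<\infty$ for some $a>0$, and assume (A1). There is
a constant $M$ such that, with probability at least $1-M\exp(-m^{1/3})$, every
fit with
\begin{equation}\label{stop}
\ell\ge\ell_1\quad\text{and}\quad\Gamma\le m^{1/3}
\end{equation}
has $H_m\le Mm^{-1/3}$. From the flat start, Algorithm \ref{alg} almost surely
satisfies \eqref{stop} after finitely many iterations, and so does its limit.
\end{corollary}

\subsection{Consequences for testing}

Since $H_m\le1$, Theorem \ref{thm:main} gives $\E H_m\to0$ for any EM limit,
and Corollary \ref{cor:flat} gives $\E H_m=O(m^{-1/3})$ for the stopped
algorithm. Theorem \ref{thm:test} then yields the following.

\begin{corollary}\label{cor:test}
Fix $f_1\in\cH$ and assume (A1)--(A2).
\begin{enumerate}
\item[(a)] For the limit of Algorithm \ref{alg} from any interior start, the
step-up procedure has $\limsup_m\FDR\le\alpha$. If $f_1(1)=0$, then also
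$\liminf_m\ETP/\ETP^*\ge1$.
\item[(b)] Suppose that $\int f_1^{1+a}<\infty$ for some $a>0$. If the
algorithm is run from the flat start until \eqref{stop} holds, then
\[
\FDR\le\alpha+Cm^{-1/3},\qquad \ETP/\ETP^*\ge1-C(m^{-1/3}+\tau_m).
\]
\end{enumerate}
\end{corollary}

The equality $f_1(1)=0$ is the identifiability condition of \cite{ccz}. It is
not needed for FDR control. Their limit condition (C1) and their consistency
condition (C3) are not assumed.

\section{Two complements}\label{sec:comp}

\subsection{Minimax optimality}\label{sec:minimax}

For $\beta>0$ define
\[
\psi_m(\beta)=
\begin{cases}
m^{-1/3},&\beta>2,\\
(\log m/m)^{1/3},&\beta=2,\\
m^{-\beta/(2+2\beta)},&0<\beta<2.
\end{cases}
\]

\begin{proposition}\label{prop:minimax}
If $\int f_1(x)\log^\beta(e/x)\,dx\le\Lambda$, then
$\varrho_m\le C\psi_m(\beta)$ for $m\ge2$, with $C$ depending only on $\beta$
and $\Lambda$. Conversely, let $v\equiv1/2$ be known, and let $f_1$ range over
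the members of $\cH$ that satisfy this moment bound and vanish on $(1/2,1]$.
If $\Lambda$ is large enough, there is $c>0$ such that, for all large $m$, every
estimator of $(p_1,\dots,p_m)$ has
$\sup_{f_1}\PP\{H_m\ge c\psi_m(\beta)\}\ge c$.
\end{proposition}

The class in the lower bound satisfies (A1) with $\kappa=1/2$ and
$\bar F(t)=\Lambda\log^{-\beta}(e/t)$. Thus the EM limits attain the minimax
rate for every $\beta$, without knowing $\beta$. By H\"older's inequality, the
condition $\int f_1^{1+a}<\infty$ implies a moment bound of every order $\beta$.

\subsection{A variant with polynomial running time}\label{sec:poly}

A small change to the algorithm gives an explicit iteration count. Run one
iteration from the flat start. While $\Gamma>m^{1/3}$, put
$\gamma=\Gamma_1\vee\Gamma_2$ and $s=\gamma/\{2(2m+\gamma)^2\}$. Move the
corresponding factor, $u$ or $f$, a fraction $s$ of the way to the maximizer
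that defines $\gamma$, and then perform an EM iteration.

The extra move multiplies $q_i(x_i)$ by $1+s\rho_i$, where $\rho_i\ge-1$ and
$\sum_i\rho_i=\gamma$. Hence $\sum_i|\rho_i|\le2m+\gamma$ and $|s\rho_i|\le1/2$.
So $\ell$ increases by at least
\[
s\gamma-s^2(2m+\gamma)^2=\frac{\gamma^2}{4(2m+\gamma)^2}\ge\frac{m^{-4/3}}{100}.
\]
EM iterations do not decrease $\ell$, and $0\le\ell\le\sum_i\log(1/x_i)$
throughout. Under the assumptions of Corollary \ref{cor:flat}, condition
\eqref{stop} is therefore met within $O_p(m^{7/3})$ iterations, each of cost
$O(m)$.

\section{Summary and discussion}\label{sec:sum}

In the ordered two-group model, the lack of concavity has asymptotically no
effect on the rate of estimation. Every interior start leads to a fit with
the optimal Hellinger rate, and hence to a testing procedure with asymptotic
FDR control and, under identifiability, oracle power.

Several questions remain. Like Theorem 3 of \cite{ccz}, our results require
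independence, and (A1) excludes a vanishing proportion of signals. We have not
bounded the number of iterations of the unmodified algorithm. The exceptional
probability in Theorem \ref{thm:main} lies between $1/m$ and $o(1)$, and its
order is unknown. Finally, the FDR bound is not exact in finite samples, and
we do not claim that the error terms in Corollary \ref{cor:test} are optimal.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to
line. Probabilities involving uncountable suprema are outer probabilities
where necessary. We use $\|p-q\|_1\le\sqrt8H(p,q)$ and the convexity bound
\begin{equation}\label{convex}
H^2(1-t+tp,\,1-t+tq)\le tH^2(p,q),\qquad0\le t\le1.
\end{equation}
We also use three standard facts.
\begin{enumerate}
\item[(F1)] For independent $Y_i\in[0,1]$,
$\PP(\sum Y_i>2\sum\E Y_i+z)\le e^{-z}$. This follows from
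$\E e^{Y_i}\le\exp(2\E Y_i)$.
\item[(F2)] For every probability measure on the line and every $\sigma>0$, the
nonincreasing functions with values in $[0,1]$ are covered by at most
$e^{C/\sigma}$ brackets of $L_2$ size $\sigma$, with $C$ absolute
\cite[Theorem 2.7.5]{vw}.
\item[(F3)] Let $\mathcal F$ be a class of functions $F(i,x)$ bounded by one,
with $\|F\|^2:=\sum_{i\le n}\E F(i,x_i)^2\le\sigma^2$. Let $\mathcal E(s)$ be
the logarithm of the number of brackets of $\|\cdot\|$-size $s$ needed to cover
it. With probability at least $1-e^{-z}$,
\[
\sup_{F\in\mathcal F}\sum_{i\le n}\{F(i,x_i)-\E F(i,x_i)\}\le
C\Big\{\int_0^\sigma\sqrt{\mathcal E(s)}\,ds+\mathcal E(\sigma)
+\sigma\sqrt z+z\Big\},
\]
with $C$ absolute \cite[Theorem 6.8]{massart}; see also
\cite[Theorem 8.13]{vdg}.
\end{enumerate}

\subsection{An empirical process bound}

Call nonrandom nondecreasing functions $w_i:[0,1]\to[0,1]$ \emph{admissible
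weights} if
\begin{equation}\label{adm}
\{w_i(b)-w_i(a)\}\sqrt{a+v_i}\le3(\sqrt b-\sqrt a),\qquad0\le a\le b\le1.
\end{equation}
Constant functions are admissible.

\begin{lemma}\label{lem:emp}
Let $\Psi:[0,\infty)\to\mathbb R$ satisfy $\Psi(1)=0$ and
$|\Psi(s)-\Psi(t)|\le1\wedge|s-t|$. For a fit, put
$\Psi_i=\Psi(\sqrt{q_i/p_i})$ on $\{p_i>0\}$. Fix admissible weights, $n\le m$,
$\epsilon\in(0,1]$ and $z\ge1$. With probability at least $1-e^{-z}$, all fits
satisfy
\[
\Big|\sum_{i\le n}w_i(u_i)\Big\{\Psi_i(x_i)-\int\Psi_ip_i\Big\}\Big|
\le\epsilon\sum_{i\le n}h_i+C_\epsilon(r_n+z),
\]
where $C_\epsilon$ depends only on $\epsilon$.
\end{lemma}

\begin{proof}
All sums over $i$ run up to $n$, and $r=r_n$.

\emph{Step 1: intervals with little mass.} Let $\bar P_j=P_j+2^{-j}$. Then
$\int_{I_j}p_i\le\bar P_j$ and
$\sum_j\min\{n\bar P_j,(n\bar P_j)^{1/3}\}\le r+4n^{1/3}\le5r$. Let
$\cJ=\{j:n\bar P_j\ge1\}$ and $\Omega=\bigcup_{j\in\cJ}I_j$. Both $|\cJ|$ and
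the expected number of $x_i$ outside $\Omega$ are at most $5r$. By (F1) and
$|\Psi|\le1$, the complement of $\Omega$ contributes at most $C(r+z)$ to the
centered sum, for all fits, except with probability $e^{-z-1}$.

\emph{Step 2: the size of $f$ on $\Omega$.} For an integer $D\ge r$, let
$\mathcal F_D$ consist of the functions $w_i(u_i)\Psi_i(x)\I_\Omega(x)$ arising
from fits with $\sum h_i\le D$. Their squared norms are at most $2D$. Put
$R=r^{2/3}D^{1/3}$. To each such fit attach the integers
\[
Q=D+\Big\lceil\sum u_i\Big\rceil,\qquad
k_j=1+\big\lfloor\{Q2^{-j}f(2^{-j})\}^{1/3}\big\rfloor,\quad j\in\cJ.
\]
We have $2^{-j}f(2^{-j})\le2\int_{I_{j+1}}f$ and
$u_if\le q_i\le2p_i+2(\sqrt{q_i}-\sqrt{p_i})^2$. Therefore
\[
Q2^{-j}f(2^{-j})\le4n\bar P_{j+1}+2b_j,\qquad
b_j=\int_{I_{j+1}}\Big\{(D+1)f+2\sum_i(\sqrt{q_i}-\sqrt{p_i})^2\Big\}.
\]
Here $\sum_jb_j\le6D$ and $\sum_{j\in\cJ}(n\bar P_{j+1})^{1/3}\le|\cJ|+5r$.
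H\"older's inequality gives $\sum_{\cJ}k_j\le C(r+|\cJ|^{2/3}D^{1/3})\le CR$.
So $(Q,(k_j))$ takes at most $(n+1)2^{CR}\le e^{C'R}$ values.

\emph{Step 3: brackets.} Fix one such value and $0<\sigma\le\sqrt{2D}$. Write
$u_i=\sin^2\vartheta_i$ with $\vartheta_i\in[0,\pi/2]$, and $\gamma=\sqrt f$. By
(F2), the monotone vectors $\vartheta$ are covered by $\exp(C\sqrt n/\sigma)$
brackets $[\underline\vartheta,\bar\vartheta]$ in $[0,\pi/2]^n$ whose widths
satisfy $\sum(\Delta\vartheta_i)^2\le\sigma^2$. On $I_j$ we have
$Q|I_j|\gamma^2\le k_j^3$. So $\gamma$ is covered there by
$\exp(Ck_j\sqrt R/\sigma)$ nonnegative brackets
$[\underline\gamma,\bar\gamma]$ with
$Q\int_{I_j}(\Delta\gamma)^2\le\sigma^2k_j/R$. As $n\le R^3$, these choices
divide the fits into at most $\exp(CR^{3/2}/\sigma)$ cells.

In a nonempty cell put $\underline u_i=\sin^2\underline\vartheta_i$,
$\bar u_i=\sin^2\bar\vartheta_i$ and
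$\underline q_i=1-\underline u_i+\underline u_i\underline\gamma^2$. Since
$\sqrt{q_i}$ is the length of the vector
$(\cos\vartheta_i,\gamma\sin\vartheta_i)$, every fit in the cell satisfies, on
$\Omega$,
\begin{align*}
\sqrt{p_i}\,\big|w_i(u_i)\Psi_i-w_i(\underline u_i)
\Psi\big((\underline q_i/p_i)^{1/2}\big)\big|
\le{}&\Delta\vartheta_i(1+\underline\gamma)
+(\underline u_i^{1/2}+\Delta\vartheta_i)\Delta\gamma\\
&+\{w_i(\bar u_i)-w_i(\underline u_i)\}\,|\underline q_i^{1/2}-p_i^{1/2}|.
\end{align*}
Square each term on the right, integrate over $\Omega$ and sum over $i$. The
first term gives at most $4\sigma^2$, as $\int_\Omega\underline\gamma^2\le1$. The
second gives at most $(2Q+2\sigma^2)C\sigma^2/Q\le C'\sigma^2$. The third gives
at most $18\sigma^2$, by \eqref{adm} and
$\int_\Omega|\underline q_i-p_i|\le2(\underline u_i+v_i)$. Thus each cell lies
in one bracket of size $C\sigma$. It follows that $\mathcal F_D$ has
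$\mathcal E(s)\le C(R^{3/2}/s+R)$ for $s\le\sqrt{2D}$.

\emph{Step 4: peeling.} By (F3), the supremum of the centered sum over
$\mathcal F_D$ is at most $C(r^{1/3}D^{2/3}+\sqrt{Dz'}+z')$, except with
probability $e^{-z'}$. Apply this to $\pm\Psi$ with $D=2^l\lceil r\rceil$ and
$z'=z+l+2$, for all $l\ge0$. Together with Step 1, the exceptional
probabilities sum to less than $e^{-z}$. For a given fit take the least $l$
with $\sum h_i\le D$. Then $D\le2\sum h_i+2r$ and $l\le\log_2D$. Young's
inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

Let $A(s)=2(1-s^2)/(1+s^2)$ and $B(t)=(2-t)_+^2-1$. For $s>0$ and $t\ge0$, the
Cauchy--Schwarz inequality gives
$4\le\{t+(2-t)_+\}^2\le(s^2+1)\{t^2/s^2+(2-t)_+^2\}$. Equivalently,
\begin{equation}\label{split}
t^2/s^2-1\ge A(s)-B(t).
\end{equation}
For densities $p$ and $q$,
\[
\int A(\sqrt{q/p})\,p=\int\frac{(p-q)^2}{p+q}\ge2H^2(p,q),\qquad
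\int B(\sqrt{q/p})\,p\le\int(2\sqrt p-\sqrt q)^2-1=4H^2(p,q).
\]
Write $A_i$ and $B_i$ for the values of $A$ and $B$ at
$\{q_i(x_i)/p_i(x_i)\}^{1/2}$. Lemma \ref{lem:emp} applies to $A/4$ and $B/4$.
So for given admissible weights $w_i=w_i(u_i)$ and given $n$, with probability
at least $1-e^{-z}$ all fits satisfy
\begin{align}
\sum_{i\le n}w_iA_i&\ge2\sum_{i\le n}w_ih_i-\epsilon\sum_{i\le n}h_i
-C_\epsilon(r_n+z),\label{A}\\
\sum_{i\le n}w_iB_i&\le4\sum_{i\le n}w_ih_i+\epsilon\sum_{i\le n}h_i
+C_\epsilon(r_n+z).\label{B}
\end{align}
Since $\log y\le y-1$, inequality \eqref{basic} implies $\sum_iA_i\le0$. Part
(a) follows from \eqref{A} with $w_i=1$, $n=m$ and $\epsilon=1$.

For part (b), we compare $(u,f)$ with three other fits. If a comparison fit
has densities $p_i'$, then \eqref{split} gives
$p_i'(x_i)/q_i(x_i)-1\ge A_i-B_i'$, where primes refer to the comparison fit.
We then apply \eqref{A} to $(u,f)$ and \eqref{B} to the comparison fit. The
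exceptional probabilities below sum to at most $4e^{-z}$, and replacing $z$ by
$z+2$ removes the factor $4$. The number $\epsilon$ will be small in terms of
$\kappa$, and $C_\epsilon$ may now depend on $\bar F$. Put $T=\sum_ih_i$. Since
$T\le m$, we may assume $m\ge8/\kappa$.

\emph{Step 1: a crude weighted bound.} Let $\omega(s)=H^2(1,1-s+sf_1)$. Split the
integral according to whether $f_1\le s^{-1/2}$. This gives
\[
\frac{\omega(s)}s\le\frac12\int\min\{s(f_1-1)^2,|f_1-1|\}
\le\sqrt s+\bar F(\sqrt s).
\]
Choose $\delta_0\in(0,1]$ so that the right side is at most $\epsilon/8$ at
$s=\delta_0$. Compare with $(v',f_1)$, where $v_i'=v_i\vee\delta_0$. If
$v_i<\delta_0$, then $p_i$ lies pointwise between $1$ and $p_i'$. Hence
$h_i'\le\omega(\delta_0)\le\epsilon\delta_0/8$ for all $i$.

Use \eqref{A}--\eqref{B} for every $n=k\le m$ with the constant weights
$\delta_0/v_i'\in[\delta_0,1]$. Replace $\epsilon$ by $\epsilon\delta_0/4$ and
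$z$ by $z+2\log(k+1)$. By \eqref{rbounds}, $r_k+\log(k+1)=o(k)$ uniformly under
(A1). So for all $k$,
\[
\sum_{i\le k}\frac{\delta_0}{v_i'}\Big\{\frac{p_i'(x_i)}{q_i(x_i)}-1\Big\}
\ge2\delta_0\sum_{i\le k}h_i-2\epsilon\delta_0k-C_\epsilon z.
\]
Multiply by $u_k-u_{k+1}$, with $u_{m+1}=0$, and sum over $k$. Lemma
\ref{lem:weight} gives $\sum_iu_ih_i\le\epsilon U+C_\epsilon(z+\Gamma)$. If $M$
is large, the hypothesis $U\ge M(z+\Gamma)$ yields
\begin{equation}\label{crude}
\sum_iu_ih_i\le2\epsilon U.
\end{equation}

\emph{Step 2: one coordinate controls all later ones.} Let $v_j>0$. Compare with
$(u',f)$, where $u_i'=u_i$ for $i\le j$ and $u_i'=u_jv_i/v_j$ for $i>j$. Then
$u'\in\cM$. For $i>j$ we have $p_i'-1=(v_i/v_j)(q_j-1)$ and
$p_i-1=(v_i/v_j)(p_j-1)$, so $h_i'\le h_j$ by \eqref{convex}. The definition of
$\Gamma_1$ gives $\sum_{i>j}\{p_i'(x_i)/q_i(x_i)-1\}\le\Gamma$. Use
\eqref{A}--\eqref{B} with $n=m$, the weights $\I\{i>j\}$, and $z+\log m$ in
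place of $z$. Since $\log m\le Cr_m$, we obtain, for all such $j$,
\begin{equation}\label{prop}
\sum_{i>j}h_i\le3mh_j+N,\qquad N:=\epsilon T+C_\epsilon(r_m+z)+\Gamma.
\end{equation}
The constant in $N$ is taken large enough to serve in Step 4 as well. We may
assume $N\le2\epsilon m$. Otherwise $C_\epsilon(r_m+z)+\Gamma>\epsilon m\ge
\epsilon T$, and the claim holds.

\emph{Step 3: the weights are not small.} Let $n=\lfloor\kappa m/4\rfloor$, so
$n\ge\kappa m/8$. From $\kappa m\le2n+mv_{2n}$ we get $v_{2n}\ge\kappa/2$. From
now on let $j$ minimize $h_i$ over $i\le n$. As $\sum_{i\le n}u_i\ge\kappa U/8$,
\eqref{crude} gives $h_j\le16\epsilon/\kappa$. By \eqref{prop}, some
$i\in(n,2n]$ has $h_i\le400\epsilon/\kappa^2$. For this $i$ and small
$\epsilon$,
\[
u_i\|f-1\|_1\ge v_i\|f_1-1\|_1-\sqrt{8h_i}\ge\kappa^2/4.
\]
With $c_0=\kappa^2/8$, it follows that $u_n\ge c_0$ and $\|f-1\|_1\ge2c_0$.

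Put $\delta=\kappa^2/100$ and $\cD=\{i:v_i<\delta u_i\}$. For $i\in\cD$ we have
$\sqrt{8h_i}\ge2c_0u_i-2v_i\ge c_0u_i$. So \eqref{crude} gives
$\sum_\cD u_i^3\le16\epsilon m/c_0^2$. By H\"older's inequality, for small
$\epsilon$,
\begin{equation}\label{Dsmall}
\sum_{i\in\cD}u_i\le m(16\epsilon/c_0^2)^{1/3}\le\delta c_0n/2.
\end{equation}

\emph{Step 4: the rate.} Compare with $(v',f_1)$, where now
$v_i'=v_i\vee\delta u_i$. The weights in Lemma \ref{lem:weight} are $w_i(u_i)$,
where $w_i(a)=1\wedge(\delta a/v_i)$, and $w_i\equiv1$ if $v_i=0$. They are
admissible. Indeed, the left side of \eqref{adm} vanishes unless
$\delta a<v_i$. In that case $a+v_i\le2v_i/\delta$ and
$w_i(b)-w_i(a)\le2\sqrt{\delta/v_i}(\sqrt b-\sqrt a)$. We have $w_i=1$ on $\cD$
and $B_i'=h_i'=0$ off $\cD$. So we may use \eqref{A} with these weights and
\eqref{B} with unit weights, both over all $m$ indices. Lemma \ref{lem:weight}
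then gives
\begin{equation}\label{fine}
\sum_iw_ih_i\le3\sum_{i\in\cD}h_i'+N.
\end{equation}

Fix $i\in\cD$ and let $t=\delta/v_j\le1/50$. Consider the density
\[
\tilde q=1+tu_i(q_j-1)=1+tu_j(q_i-1).
\]
Since $p_i'=1+tu_i(p_j-1)$, \eqref{convex} gives
$H(p_i',\tilde q)\le\sqrt{tu_ih_j}$ and $H(1,\tilde q)\le\sqrt t\,H(1,q_i)$. Also
$p_i$ lies pointwise between $1$ and $p_i'$. Hence $h_i'\le H^2(1,p_i')$ and
$H(1,q_i)\le H(1,p_i')+\sqrt{h_i}$. By the triangle inequality,
\[
(1-\sqrt t)H(1,p_i')\le\sqrt t\,(\sqrt{h_i}+\sqrt{u_ih_j}).
\]
Thus $h_i'\le8t(h_i+u_ih_j)\le(h_i+u_ih_j)/6$. Insert this in \eqref{fine}, and
use \eqref{Dsmall} and $w_i\ge\delta c_0$ for $i\le n$:
\[
\delta c_0\sum_{i\le n}h_i\le\sum_iw_ih_i\le h_j\sum_{i\in\cD}u_i+2N
\le\frac{\delta c_0}2\sum_{i\le n}h_i+2N.
\]
So $nh_j\le\sum_{i\le n}h_i\le4N/(\delta c_0)$. With \eqref{prop}, this gives
$T\le C_1N$, where $C_1$ depends only on $\kappa$. Taking $\epsilon\le1/(2C_1)$
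absorbs the term $\epsilon T$ in $N$ and proves (b). \qed

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:small}
For each $K\ge1$, the probability that some stationary fit has $0<U\le K$ tends
to zero, uniformly under (A1).
\end{lemma}

Given the lemma, fix $z\ge1$ and take $K=Mz$, with $M$ from Theorem
\ref{thm:gap}(b). Except with probability $e^{-z}+o(1)$, every nontrivial
stationary fit has $mH_m^2\le M(r_m+z)$. This is at most $2Mr_m$ once
$m\ge z^3$. Since $z$ is arbitrary, the first claim follows. The second follows
from Theorem \ref{thm:em}, which is proved in Section \ref{app:em}.

\begin{proof}[Proof of Lemma \ref{lem:small}]
We show that the density of such a fit would put a fixed amount of mass on
each of arbitrarily many scales near zero.

\emph{Step 1: first-order conditions.} Let $(u,f)$ be nontrivial and stationary.
Put $b_i=1/q_i(x_i)$, $S_l=\sum_{i\le l}b_i\{f(x_i)-1\}$, $u_0=1$ and
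$u_{m+1}=0$. Then $\Gamma_1=\max_lS_l-\sum_{l=0}^m(u_l-u_{l+1})S_l$. So $S_l$ is
maximal whenever $u_l>u_{l+1}$. On a level set of $u$ with value below one, the
partial sums of $b_i\{f(x_i)-1\}$ from its left end are therefore nonpositive.
The total is zero if the value lies in $(0,1)$. Since
$b_if(x_i)-1=(1-u_i)b_i\{f(x_i)-1\}$, we get
\begin{equation}\label{kkt1}
\sum_iu_ib_if(x_i)=U,\qquad
\sum_{k<i\le l}\{b_if(x_i)-1\}\le0\quad\text{if }u_k>u_{k+1},\ l>k.
\end{equation}
With $\Gamma_2=0$, the first identity gives
\begin{equation}\label{kkt2}
\sum_iu_ib_ig(x_i)\le U\int g
\end{equation}
for every nonnegative multiple $g$ of a member of $\cH$, with equality for
$g=f$. Taking $g$ to be the indicator of $(0,\max_ix_i]$ shows that
$\sum_iu_ib_i\{f(x_i)-1\}>0$. Level sets with value below one contribute zero
to this sum. Hence $u_1=1$.

\emph{Step 2: a good event.} Fix $\gamma>0$. Realize $x_i$ as the quantile
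transform of $\xi_i$, where $\xi_1,\xi_2,\dots$ are independent and uniform.
Since $t\le\int_0^tp_i\le\bar F(t)$, we have $x_i\le\xi_i$. Let
$W_l(t)=\sum_{i\le l}(\I\{x_i\le t\}-\int_0^tp_i)$. There are positive numbers
$C_0,c_0,s_1,s_2,\dots$, depending only on $K,\gamma,\bar F$, such that each of
the following has probability at least $1-\gamma$:
\begin{enumerate}
\item[(E1)] $\sup_t|W_l(t)|\le C_0l^{3/4}$ for all $l\le m$;
\item[(E2)] $x_i>s_i$ for all $i\le m$;
\item[(E3)] $\sup_t\sum_iu_i(\I\{x_i\le t\}-t)\ge c_0$ for all $u\in\cM$ with
$u_1=1$ and $U\le K$.
\end{enumerate}
For (E1), apply Hoeffding's inequality at $l$ quantiles of the average
distribution function. This gives
$\PP(\sup_t|W_l(t)|>1+s)\le2le^{-2s^2/l}$, which we sum over $l$. For (E2),
choose $\bar F(s_i)\le\gamma2^{-i}$.

For (E3), let $\mathcal K$ be the set of infinite nonincreasing nonnegative
sequences with $u_1=1$ and $\sum u_i\le K$. It is compact in the product
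topology. Let $\mathbb F_k$ be the empirical distribution function of
$\xi_1,\dots,\xi_k$, and put
\[
Z_u(t)=\sum_{k\ge1}k(u_k-u_{k+1})\{\mathbb F_k(t)-t\}.
\]
The coefficients are nonnegative and sum to $\sum u_i\in[1,K]$. The sum in (E3)
is at least $Z_u(t)$, with $u$ padded by zeros. By the Glivenko--Cantelli
theorem, almost surely the series converges uniformly in $(u,t)$. Hence
$u\mapsto\sup_tZ_u(t)$ is continuous on $\mathcal K$.

Let $Y_k(s)=\{1-\mathbb F_k(1-s)\}/s$. This is a nonnegative reverse martingale
in $k$ with mean one, so $\PP\{\sup_kY_k(s)>y\}\le1/y$. By Fatou's lemma,
$\sup_kY_k(s)$ is almost surely bounded along some random sequence
$s\downarrow0$. For fixed $k$, $Y_k(s)=0$ when $s$ is small. Dominated
convergence along this sequence gives $Z_u(1-s)/s\to\sum u_i>0$ for every
$u\in\mathcal K$. By compactness, $\min_{\mathcal K}\sup_tZ_u(t)>0$ almost
surely. The law of this minimum depends only on $K$, which proves (E3).

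For the rest of the proof assume (E1)--(E3), and let $(u,f)$ be stationary with
$0<U\le K$. All constants chosen below depend only on $K,\gamma,\kappa,\bar F$.

\emph{Step 3: $f$ is positively correlated with $f_1$.} Use (E2) for small $k$
and (E1) for large $k$ to choose $t_0>0$ with $\bar F(t_0)<\kappa/2$ and
$\#\{i\le k:x_i\le t_0\}\le c_0k/(2K)$ for all $k$. Summation by parts gives
$\sum_iu_i\I\{x_i\le t_0\}\le c_0/2$. For $x_i>t_0$ we have
$1/b_i\le1\vee f(t_0)$, so \eqref{kkt2} gives
$\sum_iu_i\I\{t_0<x_i\le t\}\le Ut\{1\vee f(t_0)\}$. Comparison with (E3) shows
that $f(t_0)\ge1+2c_1$, where $c_1=c_0/(4K)$.

The function $G(t)=F_1(t)-t$ is concave, vanishes at $0$ and $1$, and has
maximum $\|f_1-1\|_1/2\ge\kappa/2$. So
\begin{equation}\label{G}
G(t)\ge(\kappa/2)\min(t,1-t).
\end{equation}
The maximum is attained to the right of $t_0$, and hence $f_1\ge1$ on
$(0,t_0]$. For $t\le t_0$, the layer-cake formula gives
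\[
\int_t^1f(f_1-1)\ge\int_t^1\{f\wedge f(t_0)\}(f_1-1)
=\int_0^{f(t_0)}G(|\{f>y\}|)\,dy-f(t_0)G(t).
\]
For $1+c_1\le y<1+2c_1$, the length $|\{f>y\}|$ lies in $[t_0,1/(1+c_1)]$. Also
$f(t_0)G(t)\le\bar F(t)/t_0$. So there are $c_2,t_1>0$ such that
\begin{equation}\label{corr}
\int_t^1f(f_1-1)\ge c_2\qquad\text{for all }0<t\le t_1.
\end{equation}

\emph{Step 4: mass on one scale.} Fix $t\le t_1$ and $\eta\in(0,1)$, and let
$m>K/\eta$. Put $k=\#\{i:u_i>\eta\}$, so that $1\le k\le K/\eta$ and
$u_k>u_{k+1}$. Let
\[
t'=\min\{t/2,\ \min_{i\le K/\eta}s_i\},\qquad f^\flat=f\wedge f(t'),\qquad
f^\sharp=f-f^\flat.
\]
Inequality \eqref{kkt2} applies to $f^\flat$ and to $f^\sharp$, and it is an
equality for their sum. So it is an equality for each. By (E2),
$f^\sharp(x_i)=0$ for $i\le k$. Put $\rho_i=u_i+1/m$ and
$\Sigma=\sum_{i>k}\rho_i$. Since $u_1=1$, we have $\Sigma\le U$. By
\eqref{kkt1} and summation by parts,
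\[
\Sigma\ge\sum_{i>k}\rho_ib_if(x_i)\ge U\int f^\sharp
+\sum_{i>k}\rho_ib_if^\flat(x_i).
\]
Thus $\sum_{i>k}\rho_ib_if^\flat(x_i)\le\Sigma\int f^\flat$. If $i>k$ and
$x_i>t$, then $f^\flat(x_i)=f(x_i)$ and $1/b_i\le1+\eta/t$. Hence
\begin{equation}\label{up}
\sum_{i>k}\rho_if(x_i)\I\{x_i>t\}\le\Sigma\int_t^1f+K\int_0^tf^\flat+K\eta/t.
\end{equation}

We now bound the same sum from below. With $\rho_{m+1}=0$, (E1) and H\"older's
inequality give
\[
\sup_s\Big|\sum_{l>k}(\rho_l-\rho_{l+1})\{W_l(s)-W_k(s)\}\Big|
\le\zeta:=2C_0(\eta+1/m)^{1/4}(K+1)^{3/4}.
\]
The inner sum equals $\sum_{i>k}\rho_i(\I\{x_i\le s\}-\int_0^sp_i)$. The
function $f\I_{(t,1]}$ is a mixture of indicators of intervals $(t,s]$ with total
weight at most $1/t$. By \eqref{corr}, the left side of \eqref{up} is therefore
at least
\[
\sum_{i>k}\rho_i\int_t^1fp_i-2\zeta/t
\ge\Sigma\int_t^1f+c_2(\kappa-k/m)-2\zeta/t.
\]
Choose $\eta$ small in terms of $t$, and then $m$ large. We obtain
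$\int_0^tf^\flat\ge c_3:=c_2\kappa/(2K)$. Since
$t'f(t')\le2\int_{t'/2}^{t'}f$, this means
\begin{equation}\label{mass}
\int_{t'}^tf+2\int_{t'/2}^{t'}f\ge c_3.
\end{equation}

\emph{Step 5: conclusion.} The map $t\mapsto t'\le t/2$ is nonrandom and does not
depend on $m$. Starting from $t_1$, set $t_{j+1}=t_j'$, and fix an integer
$J>3/c_3$. For large $m$, \eqref{mass} holds at $t_1,\dots,t_J$. The left sides
sum to at most $3\int f=3$, a contradiction. So the probability in the lemma is
at most $3\gamma$ for large $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:em}}\label{app:em}

Let $\Pj_d$ be the least squares projection, with weights $d_i>0$, onto
nonincreasing vectors. It is continuous and positively homogeneous. The vector
$z=\Pj_d(b)$ has the following properties \cite[Chapter 1]{rwd}.
\begin{enumerate}
\item[(I1)] The sum of $d_i(b_i-z_i)$ over each level set of $z$ is zero.
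\item[(I2)] $\sum_id_i(b_i-z_i)c_i\le0$ for every nonincreasing $c$.
\item[(I3)] $z_l=\min_{j\le l}\max_{k\ge l}\sum_{i=j}^kd_ib_i/\sum_{i=j}^kd_i$.
\end{enumerate}
Products and quotients of vectors are taken coordinatewise. The first lemma
below is a version of the argument in \cite{ama,abs}.

\begin{lemma}\label{lem:loj}
Let $\xi^*$ be a cluster point of a sequence $(\xi_t)$ in a Euclidean space. Let
$\Phi$ be real analytic near $\xi^*$, with $\Phi(\xi_t)$ eventually
nondecreasing. Put $\sigma_t=\|\xi_{t+1}-\xi_t\|$, and let $\mathcal V$ be a
finite family of linear subspaces. Suppose that, for all large $t$ with $\xi_t$
in a fixed neighborhood of $\xi^*$,
\begin{enumerate}
\item[(i)] $\Phi(\xi_{t+1})-\Phi(\xi_t)\ge c\sigma_t^2$;
\item[(ii)] $\xi_{t+1}$ lies in some $V\in\mathcal V$, and the projection of
$\nabla\Phi(\xi_{t+1})$ onto $V$ has norm at most $C\sigma_t$.
\end{enumerate}
Then $\xi_t\to\xi^*$.
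\end{lemma}

\begin{proof}
We have $\Delta_t:=\Phi(\xi^*)-\Phi(\xi_t)\downarrow0$. \L ojasiewicz's
inequality \cite{loj} states that an analytic function satisfies
$|\Phi(\xi)-\Phi(\xi^*)|^\vartheta\le C\|\nabla\Phi(\xi)\|$ near $\xi^*$, for
some $\vartheta\in[1/2,1)$. Apply it to the restriction of $\Phi$ to each
$V\in\mathcal V$ that contains $\xi^*$, with a common $\vartheta$. Take a small
ball around $\xi^*$ that meets no other member of $\mathcal V$. If $\xi_{t-1}$
and $\xi_t$ lie in this ball, then $\Delta_t^\vartheta\le C\sigma_{t-1}$. By
concavity,
\[
c\sigma_t^2\le\Delta_t-\Delta_{t+1}\le
\Delta_t^\vartheta(\Delta_t^{1-\vartheta}-\Delta_{t+1}^{1-\vartheta})/(1-\vartheta).
\]
Hence $2\sigma_t\le\sigma_{t-1}+C(\Delta_t^{1-\vartheta}
-\Delta_{t+1}^{1-\vartheta})$. As long as $\xi_s,\dots,\xi_t$ lie in the ball,
summing gives
$\sum_{j=s}^t\sigma_j\le2\sqrt{\Delta_s/c}+C\Delta_s^{1-\vartheta}$. Choose $s$
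large with $\xi_s$ close to $\xi^*$. By induction the sequence never leaves the
ball, and it has finite length.
\end{proof}

\begin{lemma}\label{lem:kkt}
Suppose that $z^{(t+1)}=\Pj_d(z^{(t)}c^{(t)})$, where the vectors $z^{(t)}$ are
positive, nonincreasing and bounded, and $0\le c^{(t)}\to c$. Then
$\sum_{i\le l}d_i(c_i-1)\le0$ for all $l$.
\end{lemma}

\begin{proof}
Otherwise take the least $l$ for which the sum is positive. Then
$\sum_{i=j}^ld_i(c_i-1)>0$ for every $j\le l$. By (I3) with $k=l$, there is
$\epsilon>0$ such that $z_l^{(t+1)}\ge(1+\epsilon)z_l^{(t)}$ for all large $t$.
This contradicts boundedness.
\end{proof}

We now prove the theorem. Constants may depend on the data and on the start.
Let $d_i$ be the distance from $x_i$ to the next smaller $p$-value, or to $0$ if
there is none. Then $\sum d_i=\max_ix_i<1$. After the first iteration, $f$ takes
a value $y_i$ on $(x_i-d_i,x_i]$ and vanishes elsewhere, with $\sum d_iy_i=1$.
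Write $q_i=1-u_i+u_iy_i$, and mark the next iterate by $+$. By
\cite[Section 3.2]{ccz}, the iteration is
\[
a=uy/q,\qquad u^+=\Pj(a),\qquad y^+=\Pj_d\{a/(U^+d)\},\qquad U^+=\sum_ia_i.
\]
Here $\Pj$ uses unit weights and the order of the indices, and $\Pj_d$ uses the
order of the $p$-values. All iterates are interior. By Jensen's inequality,
\[
\ell^+-\ell\ge\sum_i\Big\{a_i\log\frac{u_i^+}{u_i}
+(1-a_i)\log\frac{1-u_i^+}{1-u_i}\Big\}+\sum_ia_i\log\frac{y_i^+}{y_i}.
\]
By (I1)--(I2), the right side does not increase if $a_i$ is replaced by $u_i^+$
in the first sum and by $U^+d_iy_i^+$ in the second. Since Kullback--Leibler
divergence is at least $2H^2$,
\begin{equation}\label{ascent}
\ell^+-\ell\ge\|\sqrt{u^+}-\sqrt u\|^2+\|\sqrt{1-u^+}-\sqrt{1-u}\|^2
+cU^+\|\sqrt{y^+}-\sqrt y\|^2.
\end{equation}
As $q_i\le1/x_i$, it follows that $\ell$ increases to a finite limit, that the
$q_i$ stay away from zero, and that $u^+-u\to0$.

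\emph{Step 1: convergence when $U\not\to0$.} Let
$\xi=(\lambda,\mu,\nu)=(\sqrt u,\sqrt{1-u},\sqrt y)$, and take a cluster point
$\xi^*$ with $\lambda^*\ne0$. The function
\[
\Phi(\xi)=\sum_i\log\frac{\mu_i^2+\lambda_i^2\nu_i^2/\sum_jd_j\nu_j^2}
{\lambda_i^2+\mu_i^2}
\]
is analytic near $\xi^*$ and equals $\ell$ along the iterates. Condition (i) of
Lemma \ref{lem:loj} follows from \eqref{ascent} and $u^+-u\to0$. The partial
derivatives of $\Phi$ at $\xi^+$ are
\[
\frac{2(a_i^+-u_i^+)}{\lambda_i^+},\qquad\frac{2(u_i^+-a_i^+)}{\mu_i^+},\qquad
\frac{2(a_i^+-d_iy_i^+\sum_ja_j^+)}{\nu_i^+}.
\]
Let $V$ be the subspace on which $\lambda$ and $\mu$ are constant on the level
sets of $u^+$, and $\nu$ is constant on those of $y^+$. Projection onto $V$
averages over these sets. By (I1), the averages would vanish if $a^+$ were
replaced by $a$. So (ii) follows from
\begin{equation}\label{lip}
|a_i^+-a_i|\le C\|\xi^+-\xi\|\min(\lambda_i^+,\mu_i^+,\nu_i^+).
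\end{equation}
To prove \eqref{lip}, note that $\sqrt{a_i}=\lambda_i\nu_i/\sqrt{q_i}$ and
$\sqrt{1-a_i}=\mu_i/\sqrt{q_i}$ change by at most $C\|\xi^+-\xi\|$ in one step.
These formulas also give $a_i^+\le C(u_i^+\wedge y_i^+)$ and
$1-a_i^+\le C(1-u_i^+)$. By (I1), $a_i\le m(u_i^+\wedge y_i^+)$ and
$1-a_i\le m(1-u_i^+)$. Now factor $a_i^+-a_i$, and also $(1-a_i^+)-(1-a_i)$, as a
difference of squares. This proves \eqref{lip}, and the iterates converge to a
nontrivial fit.

\emph{Step 2: the limit is stationary.} Apply Lemma \ref{lem:kkt} to $u$ with
multiplier $y/q$, and to $1-u$, in reversed order, with multiplier $1/q$. In the
limit, $\sum_{i\le l}y_i/q_i\le l$ and $\sum_{i>l}1/q_i\le m-l$ for all $l$. So
$\Gamma_1=0$. Apply it to $y$ with multiplier $u/(qU^+d)$. In the limit,
$\sum_{x_i\le x_j}u_i/q_i\le x_j\sum_iu_iy_i/q_i$ for all $j$. So $\Gamma_2=0$.

\emph{Step 3: if $U\to0$, the decay is geometric.} It remains to exclude
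$U\to0$, so assume it. Then $\ell\uparrow0$. Put
\[
\bar u=u/U,\qquad S=\sum_i\bar u_iy_i,\qquad \bar a=a/U^+,\qquad
\tilde a=\bar uy/S.
\]
Since $q_i=1+O(U)$, we have $U^+/U=S\{1+O(U)\}$ and
$\bar a_i=\tilde a_i\{1+O(U)\}$. Also $0\ge\ell=U(S-1)+O(U^2)$, so
$\limsup S\le1$. The updates are $\bar u^+=\Pj(\bar a)$ and
$y^+=\Pj_d(\bar a/d)$. Jensen's inequality gives
$\log S^+\ge\sum_i\bar a_i\log(\bar u_i^+y_i^+/\bar a_i)$. Moreover
$\sum_i\bar a_i\log(\bar a_i/\tilde a_i)\le
\sum_i(\bar a_i-\tilde a_i)^2/\tilde a_i=O(U^2)$. Arguing as for \eqref{ascent},
we obtain
\begin{equation}\label{ascent2}
\log S^+-\log S\ge\|\sqrt{\bar u^+}-\sqrt{\bar u}\|^2
+c\|\sqrt{y^+}-\sqrt y\|^2-CU^2.
\end{equation}

Suppose that $S\to1$ and $(\bar u,y)\to(u^*,y^*)$ along a subsequence. By
\eqref{ascent2} and $\limsup S\le1$, the steps along it tend to zero. Hence
$u^*=\Pj(u^*y^*)$ and $y^*=\Pj_d(u^*y^*/d)$. By (I1),
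\[
\sum_{i\in I}y_i^*=|I|,\qquad\sum_{i\in J}u_i^*=\sum_{i\in J}d_i
\]
for every level set $I$ of $u^*$ and every level set $J$ of $y^*$ with positive
value. Consider the vectors $b$ that are constant on each such $J$, vanish
where $y^*$ does, and satisfy $\sum_{i\in I}b_i=|I|$ for each such $I$. This
linear system has integer coefficients and is solved by $y^*$. So it has a
rational solution $b$. Then $\sum d_ib_i=\sum u_i^*b_i=\sum u_i^*=1$, which
contradicts the rational independence of $1,x_1,\dots,x_m$. Therefore
$\limsup S<1$, and $U^+\le(1-c)U$ eventually.

\emph{Step 4: geometric decay is impossible.} Now let
$\xi=(\lambda,\nu,U)=(\sqrt{\bar u},\sqrt y,U)$ and
\[
\Phi(\xi)=\log\frac{\sum_i\lambda_i^2\nu_i^2}
{\sum_i\lambda_i^2\,\sum_id_i\nu_i^2}-C_0U^2.
\]
Along the iterates $\Phi=\log S-C_0U^2$. Eventually $U^2-(U^+)^2\ge cU^2$ and
$cU\le|U^+-U|\le U$. For large $C_0$, \eqref{ascent2} therefore gives condition
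(i) of Lemma \ref{lem:loj} at all late iterations. In particular $S$ stays away
from zero, and $\Phi$ is analytic near any cluster point. Its partial
derivatives at $\xi^+$ are
\[
2(\tilde a_i^+-\bar u_i^+)/\lambda_i^+,\qquad
2(\tilde a_i^+-d_iy_i^+)/\nu_i^+,\qquad -2C_0U^+.
\]
The last is $O(\|\xi^+-\xi\|)$. The level set averages of the others would
vanish if $\tilde a^+$ were replaced by $\bar a$. As in Step 1,
\[
|(\tilde a_i^+)^{1/2}-\bar a_i^{1/2}|\le C(\|\xi^+-\xi\|+U)\le C'\|\xi^+-\xi\|,
\qquad \tilde a_i^+\vee\bar a_i\le C(\bar u_i^+\wedge y_i^+).
\]
So (ii) holds, and $(\bar u,y,S)$ converges to some $(u^*,y^*,S^*)$ with
$0<S^*<1$. The multiplier $u/(qU^+d)$ of $y$ converges to $u^*/(S^*d)$. Lemma
\ref{lem:kkt} with $l=m$ gives $1/S^*\le\sum d_i<1$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:flat}}

One iteration from the flat start gives $u\equiv1/2$ and a maximizer $f$ of
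$\sum_i\log f(x_i)$ over $\cH$. By concavity of the logarithm,
$\ell_1\ge\frac12\sum_i\log g(x_i)$ for every $g\in\cH$. Take
$g=1+\kappa^2s/8$, where $s=1$ on $(0,1/2]$ and $s=-1$ elsewhere. By \eqref{G},
$\E\sum_is(x_i)=2G(1/2)\sum_iv_i\ge\kappa^2m/2$. By Hoeffding's inequality,
$\sum_is(x_i)\ge\kappa^2m/4$ except with probability $e^{-cm}$. Then
$\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives $\ell_1\ge\kappa^4m/128$.

A fit with $U\le\eta m$ has $u_i\le\eta m/i$, and hence
$\ell\le Z:=\sum_i\log\{1+\eta m/(ix_i)\}$. Let $b=a/(2+2a)$. H\"older's
inequality gives $\E x_i^{-b}\le C$, so
\[
\E e^{bZ}\le\prod_i\{1+C(\eta m/i)^b\}\le\exp(C'\eta^bm).
\]
For a small fixed $\eta$, it follows that $Z<\kappa^4m/128$ except with
probability $e^{-cm}$. Outside these two events, $\ell\ge\ell_1$ implies
$U>\eta m$. For large $m$, apply Theorem \ref{thm:gap}(b) with $z=m^{1/3}$, and
use $r_m\le Cm^{1/3}$ from Proposition \ref{prop:minimax}. Small $m$ are
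covered by enlarging $M$. The last claim holds because $\ell$ is nondecreasing
along the iterates and $\Gamma\to0$ by Theorem \ref{thm:em}. \qed

\subsection{Proof of Theorem \ref{thm:test}}

We may assume that $m$ is large. Put $\pi_i^*=1-(1-\tau_m)v_i$ and
$L_i^*=1\wedge\{\pi_i^*/p_i(x_i)\}$. Then $L_i^*\ge L_i$. Since
$\E\{1/p_i(x_i)\}\le1$, we have $\E(L_i^*-L_i)\le\tau_m$. Let
$\Delta=\sum_i|\hat L_i-L_i^*|$.

\emph{Step 1: $\E\Delta\le Cme_m$.} Let $V=\sum v_i$. The variable
$m-m^{1/3}\#\{i:x_i>1-m^{-1/3}\}$ has mean $(1-\tau_m)V$ and variance at most
$m^{4/3}$. So $\E|\hat V-(1-\tau_m)V|\le m^{2/3}$. With
$\lambda=\|f-1\|_1/\|f_1-1\|_1$, we have
$|\lambda u_i-v_i|\le\|q_i-p_i\|_1/\kappa$. Therefore
\[
\sum_i|Vu_i/U-v_i|\le|V-\lambda U|+\sum_i|\lambda u_i-v_i|
\le2\sqrt8\,mH_m/\kappa.
\]
Hence $\E\sum_i|\breve\pi_i-\pi_i^*|\le Cme_m$.

For $b\ge0$ and $p,q>0$, the numbers $1\wedge(b/q)$ and $1\wedge(b/p)$ differ by
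at most $|p-q|/(p\vee q)$. So
\[
|\hat L_i-L_i^*|\le2\Big\{1\wedge\Big|\sqrt{q_i(x_i)/p_i(x_i)}-1\Big|\Big\}
+\Big\{1\wedge\frac{|\breve\pi_i-\pi_i^*|}{p_i(x_i)}\Big\}.
\]
Apply Lemma \ref{lem:emp} with $\Psi(s)=\frac12\{1\wedge(s-1)^2\}$, for which
$\int\Psi_ip_i\le h_i$. By the Cauchy--Schwarz inequality, the first terms sum
to at most $C\{m(mH_m^2+r_m+z)\}^{1/2}$, except with probability $e^{-z}$.
Integrating over $z$ bounds the expected sum by $Cme_m$.

For the second terms, note that $\breve\pi$ is nondecreasing. By (F2), such
vectors are covered by $e^{C\sqrt m}$ brackets $[\underline\pi,\bar\pi]$ with
$\sum(\bar\pi_i-\underline\pi_i)\le\sqrt m$. For each bracket put
$b_i=|\bar\pi_i-\pi_i^*|\vee|\underline\pi_i-\pi_i^*|$. Apply (F1) to the
variables $1\wedge\{b_i/p_i(x_i)\}$, whose means are at most $b_i$. By a union
bound, the second terms sum to at most
$2\sum|\breve\pi_i-\pi_i^*|+C\sqrt m+z$, except with probability $e^{-z}$. Their
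expected sum is again at most $Cme_m$.

\emph{Step 2: the FDR.} By (A2),
\[
\E\sum_i(\alpha-L_i^*)_+\ge m\{\eta_0^2-\tau_m+f_1(1)\}\ge3c_0m,
\qquad c_0=\eta_0^2/4.
\]
Let $\mathcal G$ be the event $\sum_i(\alpha-\hat L_i)_+\ge c_0m$. Chebyshev's
inequality for the sum above and Markov's inequality for $\Delta$ give
$\PP(\mathcal G^c)\le Ce_m$. Let $\mathcal R$ be the rejection set. It contains
every $i$ with $\hat L_i\le\alpha$, so $|\mathcal R|\ge c_0m$ on $\mathcal G$.
On this event the conditional mean of the false discovery proportion, given
the $p$-values, is
\[
|\mathcal R|^{-1}\sum_{i\in\mathcal R}L_i\le\alpha+\Delta/(c_0m).
\]
Taking expectations proves the first claim.

\emph{Step 3: the power.} Take any rule $\varphi$ with marginal FDR at most
$\alpha$. Replacing $\varphi_i$ by $\E(\varphi_i\mid x_i)$ changes neither the
constraint nor the ETP. So assume that $\varphi_i$ depends only on $x_i$. Put
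\[
W=\Big\{\sum_i\varphi_i(L_i-\alpha)\Big\}_++\sum_i|\hat L_i-L_i|.
\]
Then $\E W\le\sqrt m+\E\Delta+m\tau_m\le Cm(e_m+\tau_m)$.

Consider maximizing $\sum\phi_i(1-\hat L_i)$ over $\phi\in[0,1]^m$ subject to
$\sum\phi_i(\hat L_i-\alpha)\le0$. For a given total $\sum\phi_i$, both the
objective and the constraint are best when the smallest $\hat L_i$ are filled
first. The feasible totals form an interval that contains $\hat k$ but not
$\hat k+1$. So the maximum is at most $1+\sum_{\mathcal R}(1-\hat L_i)$. On
$\mathcal G$, the vector $\phi_i=(1-s)\varphi_i+s\I\{\hat L_i\le\alpha\}$ with
$s=W/(W+c_0m)$ is feasible. Consequently, on $\mathcal G$,
\[
\sum_{i\in\mathcal R}(1-L_i)\ge\sum_i\varphi_i(1-L_i)-(2+1/c_0)W-1.
\]
Take expectations and then the supremum over $\varphi$. This gives
$\ETP\ge\ETP^*-Cm(e_m+\tau_m)$. Finally, (A2) and the rule
$\I\{L_i\le\alpha\}$ show that $\ETP^*\ge(1-\alpha)\eta_0m$. \qed

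\subsection{Proof of Proposition \ref{prop:minimax}}

The moment bound gives $\sum_jj^\beta P_j\le C$. By H\"older's inequality,
\[
r_m\le Cm^{1/3}\Big(\sum_{j\le J}j^{-\beta/2}\Big)^{2/3}+CmJ^{-\beta}.
\]
Taking $J=\lceil m^{1/(1+\beta)}\rceil$ yields $r_m\le Cm\psi_m(\beta)^2$ in all
three cases.

For the lower bound, choose numbers $a_j$ on a range of indices as follows:
\[
\begin{array}{lll}
a_j=1/4,&j=2,&\text{if }\beta>2;\\
a_j=j^{-3}/\log m,&\log_2m\le j\le m^{1/4},&\text{if }\beta=2;\\
a_j=1/m,&\log_2m\le j\le m^{1/(1+\beta)},&\text{if }\beta<2.
\end{array}
\]
Let $J$ be the last index in the range. For large $m$ we have
$a_{j+1}\ge3a_j/4$ for $j<J$, together with $ma_j\ge1$, $2^ja_j\ge1$,
$\sum j^\beta a_j\le C$ and $\frac54\sum a_j+\frac32a_J\le1$. Put
$k_j=\lceil(ma_j)^{1/3}\rceil$ and $k=\sum k_j$. Then
$k\ge cm\psi_m(\beta)^2$.

Split each $I_j$ in the range into $k_j$ equal cells. On the $l$th cell from
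the right, start with the value $2^ja_j\{1+(l-1/2)/(2k_j)\}$. Attach one bit to
each cell. If the bit is one, add $2^ja_j/(4k_j)$ on the left half of the cell
and subtract it on the right half. Use the value $\frac322^Ja_J$ on
$(0,2^{-J}]$ and zero elsewhere. Finally add a constant, at most $2$, on
$(0,1/2]$ to make the integral one. Each of these $2^k$ functions is a
nonincreasing density, and it satisfies the moment bound if $\Lambda$ is large.

On $I_j$ the marginal density $(1+f_1)/2$ is of order $2^ja_j$. So a differing
bit contributes an amount of order $a_j/k_j^3\asymp1/m$ to the squared
Hellinger distance between two marginal densities. Thus $H_m^2$ between two
members is of order $1/m$ times their Hamming distance. Also, the joint laws of
neighboring members have total variation distance bounded away from one.

Assouad's lemma \cite[Theorem 2.12]{tsy} states that, under this last
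condition, every estimator of the bits has expected Hamming loss at least $ck$
at some member. As the loss is at most $k$, it exceeds $ck/2$ with probability
at least $c/2$. Replacing an estimator of $(p_1,\dots,p_m)$ by the nearest
member at most doubles $H_m$. Hence $H_m^2\ge c'k/m$ with probability at least
$c/2$ at some member. \qed

\end{document}
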